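\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{A One-Point Proof of Acceleration for Compressed Gradient Descent\\ in Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ADIANA method of Li, Kovalev, Qian and Richt\'arik (2020) combines gradient compression with acceleration. Their main theorem says that it solves strongly convex composite problems on $n$ machines in
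$\widetilde O\big(\omega+\sqrt{L/\mu}+\sqrt{(\omega/n+\sqrt{\omega/n})\,\omega L/\mu}\big)$
iterations, where $\omega$ is the compression parameter and $L/\mu$ is the condition number. We give a short, self-contained proof for the same algorithm and parameters, with no loss in the contraction factor. We test the proximal step at a single point and observe that, relative to this point, the momentum update is a convex combination. Jensen's inequality then replaces the expansion and cancellation of inner products in the original proof. With other parameters, the same argument gives the optimal rate $\widetilde O\big(\omega+(1+\omega/\sqrt n)\sqrt{L/\mu}\big)$ of He, Huang and Yuan (2023), and it allows a nonsmooth regularizer.
\end{abstract}

\section{Introduction}

When training data are spread over many devices, exchanging gradients can take longer than computing them. The usual model of such a training task is
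\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{P(x):=f(x)+\psi(x)\Big\},\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only machine $i$ has access to the loss $f_i$, and $\psi$ is a regularizer. Compression makes each message shorter, while acceleration reduces the number of messages. This paper is about why the two can be used together.

\subsection{Methods with compression and acceleration}

The DIANA method \citep{DIANA,DIANA2} compresses the difference between a local gradient and a learned shift, so that the compression error vanishes at the solution. \citet{ADIANA} obtained ADIANA by combining these shifts with momentum in the style of Katyusha \citep{Katyusha} and its loopless version \citep{Loopless}.

\citet{HHY} later proved a sharper rate for ADIANA with different parameters, together with a matching lower bound. They take $\psi=0$ and assume that every $f_i$ is strongly convex. Related methods handle matrix smoothness \citep{Matrices}, general convex objectives \citep{CANITA} and compression in both directions \citep{TwoDirection}. ADIANA is still the benchmark for compression from the machines to the server \citep{BiCoLoR}.

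\subsection{Existing analyses}

The proof of \citet{ADIANA} uses four lemmas, and most of the work is in their Lemma~2. It expands the squared distance from the momentum iterate to the solution and rewrites the cross terms as three inner products. It cancels these with three copies of a proximal inequality, and then checks the signs of the remaining terms. The later papers above improve the rate or the scope, and we know of none that simplifies the proof of this theorem. For comparison, the analysis of CANITA \citep{CANITA} has six lemmas. That of loopless Katyusha \citep{Loopless}, which has neither shifts nor a regularizer, has five.

\subsection{Setting}

Throughout, each $f_i$ is convex with $L$-Lipschitz gradient, the average $f$ is $\mu$-strongly convex with $\mu>0$, and $\psi:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex. The solution of \eqref{eq:prob} is $x^*$, and the starting point satisfies $P(x^0)<\infty$.

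Let $D(v,x):=f(v)-f(x)-\ip{\nabla f(x)}{v-x}$. We need only the textbook inequalities
\begin{equation}\label{eq:basic}
\frac\mu2\ns{v-x}\le D(v,x)\le\frac L2\ns{v-x},
\qquad
\frac1n\sum_{i=1}^n\ns{\nabla f_i(v)-\nabla f_i(x)}\le 2L\,D(v,x),
\end{equation}
valid for all $v,x\in\R^d$. The first defines strong convexity. The other two hold for any single convex function with $L$-Lipschitz gradient \citep[Theorem~2.1.5]{Nesterov}, and are averaged here over $i$.

\section{Contributions}

The conclusion of the key lemma of \citet{ADIANA} contains none of the inner products that fill its proof. This suggests a question.
\begin{center}
\emph{Can ADIANA be analyzed without creating these terms in the first place?}
\end{center}
We show that it can. Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\centering\small
\caption{Two proofs of the convergence theorem for ADIANA (notation of Algorithm~\ref{alg}).}\label{tab}
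\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \citet{ADIANA} & This paper\\ \hline
Lemmas & four & two\\ \hline
Proximal step tested at & $x^*$, $w^k$ and $y^k$ & one point\\ \hline
Bound on $\ns{z^{k+1}-x^*}$ & expand, then cancel & Jensen's inequality\\ \hline
Conditions on the weights & $\eta\mu\le\theta_1\le\frac14$, $\theta_2=\frac12$ & $\theta_1,\theta_2>0$, $\theta_1+\theta_2<1$\\ \hline
Also gives the optimal rate & no & yes\\ \hline
\end{tabular}
\end{table}

\subsection{A short proof of the ADIANA theorem}

We prove Theorem~4 of \citet{ADIANA}, restated below as Theorem~\ref{thm:main}. The main observation is identity \eqref{eq:identity}, which writes $z^{k+1}-x^*$ as a convex combination of three vectors. The first is $z^k-x^*$. Strong convexity pays exactly for the squared norm of the second, and the proximal step pays exactly for that of the third. No remainder is left to estimate. The compression error and the shifts are then handled together by completing one scalar square.

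\subsection{The optimal rate from the same argument}

Since the proof does not fix the momentum weights, substituting other values gives the rate of \citet{HHY} (Theorem~\ref{thm:opt}). The rate is theirs. Our version allows $\psi\ne0$ and requires strong convexity only of $f$.

\subsection{Relation to earlier techniques}

Testing a proximal step at a convex combination of $x^*$ and the current iterate is a standard device for deterministic accelerated methods \citep{CD,CP}. \citet{Katyusha} uses a three-term combination like ours, with $z^{k+1}$ in place of $x^*$. Convexity of the squared norm is also a familiar way to treat the average $\beta z^k+(1-\beta)x^k$ \citep[see, e.g.,][]{APCG}. What we add is that it applies to the \emph{whole} momentum update of ADIANA, including the noisy proximal step.

The noisy proximal inequality \eqref{eq:prox} is standard \citep[cf.][Lemma~3.2]{KatyushaX}. The four quantities in our Lyapunov function are those of \citet{ADIANA}, and three of them go back to \citet{Loopless}. Our Lemma~\ref{lem:comp} merges Lemmas~4 and~5 of \citet{ADIANA} and rests on the shift contraction of DIANA. We prove all of these steps below.

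\section{Randomized Compression Operators}

\begin{definition}[Compression operator]
For $\omega\ge0$, a random map $\cC:\R^d\to\R^d$ is called an $\omega$-compression operator when every $v\in\R^d$ satisfies
\begin{equation}\label{eq:comp}
\E[\cC(v)]=v,\qquad \E\ns{\cC(v)-v}\le\omega\ns v.
\end{equation}
\end{definition}

For example, keeping $j$ uniformly chosen coordinates and scaling them by $d/j$ gives $\omega=d/j-1$.

In iteration $k$, machine $i$ uses an $\omega$-compression operator $\cC_i^k$. The operators are independent across machines and iterations. Each machine compresses two vectors per iteration, and these two calls may or may not share their randomness.

\section{Accelerated CGD: Distributed Setting}

\subsection{The ADIANA algorithm}

Algorithm~\ref{alg} is the method of \citet{ADIANA}. Here $\prox_{\eta\psi}(v)$ is the minimizer of $\psi(\cdot)+\frac1{2\eta}\ns{\cdot-v}$. The server needs only the average of the shifts $h_i^k$, which it updates from the compressed messages.

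\begin{algorithm}[h]
\caption{ADIANA \citep{ADIANA}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0$, shifts $h_1^0,\dots,h_n^0$, parameters $\eta,\theta_1,\theta_2,\alpha,\beta,\gamma,p$
\STATE $z^0=y^0=w^0=x^0$, \quad $\theta_3=1-\theta_1-\theta_2$
\FOR{$k=0,1,2,\dots$}
\STATE $x^k=\theta_1z^k+\theta_2w^k+\theta_3y^k$
\STATE $g^k=\frac1n\sum_{i=1}^n\big[h_i^k+\cC_i^k(\nabla f_i(x^k)-h_i^k)\big]$
\STATE $h_i^{k+1}=h_i^k+\alpha\,\cC_i^k(\nabla f_i(w^k)-h_i^k)$ for $i=1,\dots,n$
\STATE $y^{k+1}=\prox_{\eta\psi}(x^k-\eta g^k)$
\STATE $z^{k+1}=\beta z^k+(1-\beta)x^k+\frac\gamma\eta(y^{k+1}-x^k)$
\STATE Toss an independent coin: $w^{k+1}=y^k$ with probability $p$, and $w^{k+1}=w^k$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in the original theorem, we always take
\begin{equation}\label{eq:abc}
\alpha=\frac1{1+\omega},\qquad \gamma=\frac{\eta}{2(\theta_1+\eta\mu)},\qquad \beta=1-\gamma\mu.
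\end{equation}

\subsection{Convergence theory}

When $\omega=0$, fractions with $\omega$ as a factor of the denominator are read as $+\infty$. Following \citet{ADIANA}, we suppress the initial value of the Lyapunov function inside $\log\frac1\epsilon$. It appears explicitly in \eqref{eq:rate}.

\begin{theorem}[{\citealp[Theorem~4]{ADIANA}}]\label{thm:main}
Run ADIANA with \eqref{eq:abc} and
\begin{gather*}
p=\min\Big\{1,\frac{\max\{1,\sqrt{n/(32\omega)}-1\}}{2(1+\omega)}\Big\},\qquad
\eta=\min\Big\{\frac1{2L},\frac{n}{64\omega(2p(\omega+1)+1)^2L}\Big\},\\
\theta_1=\min\Big\{\frac14,\sqrt{\frac{\eta\mu}{p}}\Big\},\qquad\theta_2=\frac12.
\end{gather*}
Then $\E\ns{z^k-x^*}\le\epsilon$ for all $k\ge K$, where
\[
K=\begin{cases}
O\Big(\Big[\omega+\omega\sqrt{\frac{L}{n\mu}}\,\Big]\log\frac1\epsilon\Big), & n\le\omega,\\[2mm]
O\Big(\Big[\omega+\sqrt{\frac L\mu}+\sqrt{\sqrt{\frac\omega n}\frac{\omega L}{\mu}}\,\Big]\log\frac1\epsilon\Big), & n>\omega.
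\end{cases}
\]
\end{theorem}

Our hypotheses are the ones the original proof uses, although its statement leaves some of them implicit. It uses convexity of $\psi$ and of the $f_i$ in its Lemma~2, and independence across machines in its Lemma~4. Its final bound is finite only if $P(x^0)<\infty$. Appendix~\ref{app:convex} shows that linear convergence can fail if the $f_i$ are not convex. For the necessity of independence, see \citet{HHY}.

\begin{theorem}[Optimal rate]\label{thm:opt}
Run ADIANA with \eqref{eq:abc} and
\[
p=\alpha,\qquad \eta=\min\Big\{\frac1{2L},\frac{n}{243\,\omega(1+\omega)L}\Big\},\qquad
\theta_1=\min\Big\{\frac14,\sqrt{\eta\mu}\Big\},\qquad\theta_2=\frac\alpha2.
\]
Then the conclusion of Theorem~\ref{thm:main} holds with
$K=O\big(\big[\omega+(1+\frac{\omega}{\sqrt n})\sqrt{L/\mu}\,\big]\log\frac1\epsilon\big)$.
\end{theorem}

\subsection{Proof outline}

Put $q:=p/\alpha$. Besides \eqref{eq:abc}, the one-step analysis needs only
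\begin{equation}\label{eq:adm}
\theta_1,\theta_2,\theta_3>0,\qquad 0<p\le1,\qquad 0<\eta\le\frac1{2L},\qquad
\frac{9\eta L\omega}{2n}(1+2q)^2\Big(\frac1{\theta_2}+\frac1{\theta_3}\Big)\le1.
\end{equation}

Fix an iteration $k$. We drop the superscript $k$, write $+$ for $k+1$, and let $\E_k$ be the expectation conditional on all earlier iterations. The Lyapunov function is $\Psi:=\cY+a\cZ+b\cW+c\cH$, where
\begin{gather*}
\cY:=P(y)-P(x^*),\qquad \cZ:=\ns{z-x^*},\qquad \cW:=P(w)-P(x^*),\\
\cH:=\frac1n\sum_{i=1}^n\ns{h_i-\nabla f_i(w)},\qquad
a:=\frac{\theta_1}{2\gamma},\qquad b:=\frac{\theta_2+\theta_1/2}{p},\qquad c:=\frac{3\eta\omega}{\alpha n}.
\end{gather*}
We also name the compression error, which has $\E_ke=0$, and the slack from convexity that will pay for it:
\[
e:=g-\nabla f(x),\qquad \cB:=\theta_2D(w,x)+\theta_3D(y,x).
\]

The first lemma covers acceleration. It holds for any unbiased estimator $g$ with finite variance.

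\begin{lemma}\label{lem:acc}
Under \eqref{eq:abc} and \eqref{eq:adm},
\[
\E_k[\cY^++a\cZ^+]\le\theta_3\cY+\theta_2\cW+\beta a\cZ+\big(\eta\,\E_k\ns e-\cB\big).
\]
\end{lemma}

The second covers compression. It contains the same bracket with the opposite sign.

\begin{lemma}\label{lem:comp}
Under \eqref{eq:abc} and \eqref{eq:adm},
\[
\E_k[c\cH^+]\le\Big(1-\frac\alpha3\Big)c\cH-\big(\eta\,\E_k\ns e-\cB\big).
\]
\end{lemma}

Adding the two lemmas to the update of $\cW$ shows that $\Psi$ contracts. Appendix~\ref{app:proofs} gives the complete proofs.

\begin{thebibliography}{99}\small

\bibitem[Allen-Zhu(2017)]{Katyusha}
Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In \emph{STOC}, 2017. arXiv:1603.05953.

\bibitem[Allen-Zhu(2018)]{KatyushaX}
Z.~Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866, 2018.

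\bibitem[Chambolle and Dossal(2015)]{CD}
A.~Chambolle and C.~Dossal. On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''. \emph{Journal of Optimization Theory and Applications}, 166, 2015.

\bibitem[Chambolle and Pock(2016)]{CP}
A.~Chambolle and T.~Pock. An introduction to continuous optimization for imaging. \emph{Acta Numerica}, 25, 2016.

\bibitem[Condat et~al.(2026)]{BiCoLoR}
L.~Condat, A.~Maranjyan, and P.~Richt\'arik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.

\bibitem[He et~al.(2023)]{HHY}
Y.~He, X.~Huang, and K.~Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.

\bibitem[Horv\'ath et~al.(2019)]{DIANA2}
S.~Horv\'ath, D.~Kovalev, K.~Mishchenko, S.~Stich, and P.~Richt\'arik. Stochastic distributed learning with gradient quantization and variance reduction. arXiv:1904.05115, 2019.

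\bibitem[Kovalev et~al.(2019)]{Loopless}
D.~Kovalev, S.~Horv\'ath, and P.~Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. arXiv:1901.08689, 2019.

\bibitem[Li et~al.(2020)]{ADIANA}
Z.~Li, D.~Kovalev, X.~Qian, and P.~Richt\'arik. Acceleration for compressed gradient descent in distributed and federated optimization. In \emph{ICML}, 2020. arXiv:2002.11364.

\bibitem[Li and Richt\'arik(2021)]{CANITA}
Z.~Li and P.~Richt\'arik. CANITA: Faster rates for distributed convex optimization with communication compression. In \emph{NeurIPS}, 2021. arXiv:2107.09461.

\bibitem[Lin et~al.(2015)]{APCG}
Q.~Lin, Z.~Lu, and L.~Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. \emph{SIAM Journal on Optimization}, 25, 2015.

\bibitem[Mishchenko et~al.(2019)]{DIANA}
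K.~Mishchenko, E.~Gorbunov, M.~Tak\'a\v{c}, and P.~Richt\'arik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.

\bibitem[Nesterov(2004)]{Nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem[Safaryan et~al.(2021)]{Matrices}
M.~Safaryan, F.~Hanzely, and P.~Richt\'arik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. arXiv:2102.07245, 2021.

\bibitem[Tyurin and Richt\'arik(2023)]{TwoDirection}
A.~Tyurin and P.~Richt\'arik. 2Direction: Theoretically faster distributed training with bidirectional communication compression. arXiv:2305.12379, 2023.

\end{thebibliography}

\appendix

\section{Missing Proofs}\label{app:proofs}

We derive Theorem~\ref{thm:main} from the two lemmas, prove the lemmas, and finish with Theorem~\ref{thm:opt}.

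\subsection{Proof of Theorem~\ref{thm:main}}

Consider any parameters satisfying \eqref{eq:abc} and \eqref{eq:adm}. The coin toss gives
$\E_k[b\cW^+]=b\cW+(\theta_2+\frac{\theta_1}2)(\cY-\cW)$. Adding Lemmas~\ref{lem:acc} and~\ref{lem:comp} to this equality yields
\[
\E_k\Psi^+\le\Psi-\frac{\theta_1}2(\cY+\cW)-\gamma\mu\,a\cZ-\frac\alpha3\,c\cH.
\]
Each of the four nonnegative terms of $\Psi$ loses a fixed fraction of itself. Hence
\begin{equation}\label{eq:rate}
\E\ns{z^k-x^*}\le\Big(1-\frac1T\Big)^k\frac{\Psi^0}a,\qquad
T:=\max\Big\{\frac2{\theta_1},\ \frac{\theta_1+2\theta_2}{p\theta_1},\ 2+\frac{2\theta_1}{\eta\mu},\ \frac3\alpha\Big\},
\end{equation}
and $T\log\frac{\Psi^0}{a\epsilon}$ iterations suffice.

The parameters of Theorem~\ref{thm:main} satisfy \eqref{eq:adm}, because $\frac1{\theta_2}+\frac1{\theta_3}\le6$ and $\frac92\cdot6\le64$. The first two entries of $T$ are at most $\frac2{p\theta_1}$, and the third is at most $2+\frac2{\sqrt{\eta\mu p}}$. Since $\eta\mu p\le1$ and $p\ge\alpha/2$,
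\begin{equation}\label{eq:T}
T\le\max\Big\{\frac3\alpha,\ \frac8p,\ \frac4{\sqrt{\eta\mu p}}\Big\}=O\Big(\omega+\frac1{\sqrt{\eta\mu p}}\Big).
\end{equation}
It remains to substitute $\eta$ and $p$.
\begin{itemize}
\item If $n\le\omega$, then $p=\frac1{2(1+\omega)}\ge\frac1{4\omega}$ and $\eta=\frac n{256\omega L}$. Thus $\frac1{\eta p}=O(L\omega^2/n)$.
\item If $n>\omega>0$, put $t:=\sqrt{n/\omega}>1$. The number $\max\{1,t/\sqrt{32}-1\}$ lies in $[t/12,\,t]$. The upper bound gives $1+2q\le2t$, so $\eta\ge\frac1{256L}$. The lower bound gives $\frac1p\le24(1+\omega/t)$. Thus $\frac1{\eta p}=O\big(L(1+\omega\sqrt{\omega/n})\big)$. This also holds for $\omega=0$, where $p=1$ and $\eta=\frac1{2L}$.
\end{itemize}
These are the two stated bounds. \qed

\medskip
The explicit bound of \citet{ADIANA} has the same maximum as \eqref{eq:T}, with $4/\alpha$ in place of $3/\alpha$. Since $\beta\ge\frac12$, our prefactor $\Psi^0/a$ is at most twice theirs.

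\subsection{Proof of Lemma~\ref{lem:acc}}

Replace $z$ by $x^*$ in the definition of $x$ to get the test point
\[
u:=\theta_1x^*+\theta_2w+\theta_3y,\qquad\text{so that}\qquad x-u=\theta_1(z-x^*).
\]
With $\lambda:=\gamma\theta_1/\eta$, the update of $z$ reads
\begin{equation}\label{eq:identity}
\boxed{\;z^+-x^*=(\beta-\lambda)(z-x^*)+\gamma\mu\,(x-x^*)+\lambda\,\frac{y^+-u}{\theta_1}.\;}
\end{equation}
By \eqref{eq:abc}, the three weights sum to $1$ and $\beta-\lambda=\frac12$, so this is a convex combination. Apply Jensen's inequality to $\ns{\cdot}$ and multiply by $a$. As $a\gamma\mu=\frac{\theta_1\mu}2$ and $a\lambda=\frac{\theta_1^2}{2\eta}$, we get
\begin{equation}\label{eq:jensen}
a\cZ^+\le\beta a\cZ+\frac{\theta_1\mu}2\ns{x-x^*}+\frac{\ns{y^+-u}-\ns{x-u}}{2\eta}.
\end{equation}

The function $\ell(v):=P(v)-D(v,x)=f(x)+\ip{\nabla f(x)}{v-x}+\psi(v)$ is convex. Jensen's inequality at $u$, together with $D(x^*,x)\ge\frac\mu2\ns{x-x^*}$, gives
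\begin{equation}\label{eq:model}
\ell(u)\le P(x^*)+\theta_2\cW+\theta_3\cY-\cB-\frac{\theta_1\mu}2\ns{x-x^*}.
\end{equation}

Finally, $y^+$ minimizes the $\frac1\eta$-strongly convex function $\phi(v):=\ell(v)+\ip e{v-x}+\frac1{2\eta}\ns{v-x}$. Since $D(y^+,x)\le\frac L2\ns{y^+-x}\le\frac1{4\eta}\ns{y^+-x}$,
\[
\phi(u)-\frac{\ns{y^+-u}}{2\eta}\ \ge\ \phi(y^+)\ \ge\ P(y^+)+\ip e{y^+-x}+\frac{\ns{y^+-x}}{4\eta}\ \ge\ P(y^+)-\eta\ns e.
\]
That is,
\begin{equation}\label{eq:prox}
P(y^+)\le\ell(u)+\ip e{u-x}+\eta\ns e-\frac{\ns{y^+-u}-\ns{x-u}}{2\eta}.
\end{equation}
Add \eqref{eq:jensen}, \eqref{eq:model} and \eqref{eq:prox}, and apply $\E_k$. The term $\ip e{u-x}$ has mean zero, because $u$ and $x$ are determined by earlier iterations. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

Give $(\R^d)^n$ the inner product $\ip rs:=\frac1n\sum_i\ip{r_i}{s_i}$ and its norm. Write $h:=(h_i)_i$ and $G(v):=(\nabla f_i(v))_i$, and set
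\[
r:=h-G(w),\qquad R:=\|r\|=\sqrt{\cH},\qquad M:=\|G(w)-G(x)\|+\|G(y)-G(x)\|.
\]
The error $e$ is an average of $n$ conditionally independent centered vectors, so \eqref{eq:comp} gives
\[
\E_k\ns e\le\frac\omega n\ns{h-G(x)}\le\frac\omega n(R+M)^2.
\]

The vector $s:=h^+-G(w)$ has components $r_i+\alpha\,\cC_i(-r_i)$. By \eqref{eq:comp} and $\alpha\omega=1-\alpha$,
\[
\E_ks=(1-\alpha)r,\qquad \E_k\ns s\le\big((1-\alpha)^2+\alpha^2\omega\big)R^2=(1-\alpha)R^2.
\]
Let $\delta:=G(w)-G(y)$, so that $\|\delta\|\le M$. Then $h^+-G(w^+)$ equals $s+\delta$ with probability $p$, and $s$ otherwise. The coin is independent of $s$, and $p=\alpha q$, so
\[
\E_k\cH^+=\E_k\ns s+2p\ip{\E_ks}\delta+p\ns\delta\le(1-\alpha)R^2+\alpha q\,(2RM+M^2).
\]

Combine the bounds on $e$ and $\cH^+$, and maximize over $R$:
\begin{align*}
\eta\,\E_k\ns e+c\,\E_k\cH^+-\Big(1-\frac\alpha3\Big)c\cH
&\le\frac{\eta\omega}n\Big[-R^2+(1+3q)(2RM+M^2)\Big]\\
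&\le\frac{\eta\omega}n(1+3q)(2+3q)M^2\ \le\ \frac{9\eta\omega}{4n}(1+2q)^2M^2.
\end{align*}
By \eqref{eq:basic} and Cauchy--Schwarz,
\[
M^2\le2L\Big(\sqrt{D(w,x)}+\sqrt{D(y,x)}\Big)^2\le2L\Big(\frac1{\theta_2}+\frac1{\theta_3}\Big)\cB.
\]
Hence $\frac{9\eta\omega}{4n}(1+2q)^2M^2\le\cB$ by \eqref{eq:adm}. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

Here $q=1$ and $\frac1{\theta_2}+\frac1{\theta_3}\le6(1+\omega)$. Since $\frac92\cdot9\cdot6=243$, condition \eqref{eq:adm} holds, and so does \eqref{eq:rate}. The second entry of $T$ equals $1+\omega+1/\theta_1$, and therefore $T=O(\omega+1/\sqrt{\eta\mu})$. Finally, $1/\eta=O\big(L(1+\omega^2/n)\big)$. \qed

\section{Necessity of Local Convexity}\label{app:convex}

This appendix is not used in the proofs above. It shows that convexity of the $f_i$, which \citet{ADIANA} use without stating it, cannot be omitted.

\begin{proposition}
Let $d=1$, $n=2$, $\psi=0$ and $f_i(x)=\frac12\nu_ix^2$ with $\nu_{1,2}=\mu\pm1$, and take $L=2$. Let $\cC(v)$ equal $0$ or $2v$ with equal probability, so that $\omega=1$. Run ADIANA with the parameters of Theorem~\ref{thm:main} from $x^0=0$ and $h_1^0=h_2^0=1$. For all small enough $\mu>0$, we have $\sum_k\E|z^k-x^*|^2=\infty$. In particular, there is no linear rate.
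\end{proposition}

\begin{proof}
Here $f(x)=\frac\mu2x^2$, $x^*=0$, $p=\frac14$, $\eta=\frac1{256}$ and $\theta:=\theta_1=\sqrt\mu/8$. As $\mu\to0$, we have $\gamma=\Theta(1/\theta)$ and $1-\beta=\Theta(\theta)$. For random sequences write $[v,v']:=\sum_{k\ge0}\E[v^kv'^k]$ and $N(v):=[v,v]^{1/2}$. Put $\Delta:=y-w$, and suppose that $S:=N(z)$ is finite.

The update of $z$ reduces to $z^{k+1}=\beta z^k-\gamma e^k$. Since $\E(e^0)^2=\frac12$, we have $S>0$. Squaring, taking expectations and summing gives $\gamma^2N(e)^2=(1-\beta^2)S^2$, so $N(e)=O(\theta^{3/2})S$.

The coin of iteration $k$ does not affect $h^{k+1}$, and it affects $x^{k+1}$ only through $\frac12w^{k+1}$. Keeping only the variance due to this coin,
\[
\E(e^{k+1})^2=\frac14\sum_{i=1}^2\E(\nu_ix^{k+1}-h_i^{k+1})^2\ge\frac{\nu_1^2+\nu_2^2}{16}\,p(1-p)\,\E(\Delta^k)^2.
\]
Hence $N(\Delta)=O(\theta^{3/2})S$. Next, with $\tau:=1-(1-\eta\mu)(1-\theta)\ge\theta$,
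\[
\E_k\Delta^{k+1}=(1-\eta\mu)x^k-w^k-p\Delta^k
=\tau(z^k-w^k)-\eta\mu z^k+\big((1-\eta\mu)\theta_3-p\big)\Delta^k.
\]
Therefore $\theta N(z-w)\le2N(\Delta)+\eta\mu S=O(\theta^{3/2})S$. It follows that $N(w)<\infty$ and
\[
[z,w]\ge\big(1-O(\theta^{1/2})\big)S^2.
\]

On the other hand, $z^{k+1}$ and $w^{k+1}$ are conditionally independent, so $\E_k[z^{k+1}w^{k+1}]=\beta z^k(w^k+p\Delta^k)$. Taking expectations and summing gives $(1-\beta)[z,w]=\beta p\,[z,\Delta]$, whence $[z,w]=O(\theta^{1/2})S^2$. For small $\theta$, the two estimates contradict each other.
\end{proof}

\end{document}
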